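# The Price of Discarded Picks in Self-Certified Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Pick-to-Learn (CoP2L) certifies each of $T$ tasks from its training set, with a complexity term that grows at least linearly in $T$. We study how much of this term is necessary, in the worst case over models, update rules and task distributions. The answer depends on one step of the algorithm: after each task, it restores its best checkpoint and discards the later picks. We show that these discarded picks can overfit old tasks. If the buffer holds all the data, task $t$ can have an empty compression set, zero loss on its $n$ examples, and risk at least $(1-o(1))(T-t)/n$, as $T-t\le n$ grows. For a general buffer size $m$, the relevant quantity is a *replay volume* $\Phi$, roughly the number of times the task's dataset is replayed. Counting compressed points as errors, and on a squared Hellinger scale, the generalization gap can be $\Omega(\Phi/n)$ once $\Phi$ exceeds an absolute constant. With probability $1-\delta$, it is always $O\big((\Phi\ln(2T/t)+\ln((n+m)/\delta))/n\big)$. Apart from the additive logarithm, these bounds match up to constants whenever $t$ is a constant fraction of $T$.

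## 1 INTRODUCTION

A continual learner receives tasks one after another, and it often protects old tasks by replaying some of their examples. Replay makes certification delicate, because the data that should vouch for the model keeps influencing it.

Comeau et al. (2025) handle this with sample compression. Their algorithm CoP2L trains only on examples that it picks one at a time, and their Theorem 3.1 bounds the final risk on every task. The bound pays for naming the compressed points, for the times at which they leave the buffer, and for the stopping iteration of each task. The last charge alone makes it vacuous as $T$ grows.

One may suspect that these charges come only from the proof. The underlying Pick-to-Learn algorithm (P2L; Paccagnan et al., 2023) is *stable*: deleting an example outside its compression set changes nothing. For stable schemes, it is essentially enough to count each compressed point as one error.

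CoP2L, however, is not stable. It trains to the end and then goes back to its best checkpoint. The points picked after that checkpoint leave the compression set, although they helped to determine which checkpoint was best. We measure the cost of this step, in the worst case over models, update rules and distributions. We make three contributions.

(1) We show that growth with $T$ can be real. With a buffer that holds all the data, each later task can add about $1/n$ to the risk of an old task whose compression set and training loss stay at zero. The constant is asymptotically exact when the number of later tasks is at most $n$ and much larger than $\ln(n+m)$.

(2) For every buffer size with replay volume $\Phi\ge10^4$, we construct an example that forces a complexity term of order $\Phi$, even after compressed points are counted as errors.

(3) We prove an upper bound that matches it up to a factor $O(\ln(2T/t))$ and an additive logarithm. This bound has no binomial coefficient, and it does not depend on how many checkpoints the later tasks compare. Its constant is large, so it settles orders of growth and is not meant for numerical use.

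### 1.1 Related Work

**Sample compression.** Compression bounds go back to Littlestone and Warmuth (1986). Their logarithmic factor is necessary for general schemes (Hanneke and Kontorovich, 2019) and disappears for stable ones (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Paccagnan and Tirlea (2026) use uniform order statistics to prove that the bound of Campi and Garatti is tight. Garatti and Campi (2026) obtain an $O(1/\sqrt n)$ margin and show that the leading term is necessary. These are the closest tightness results. They concern stable schemes, so they do not cover CoP2L.

**Early stopping and adaptivity.** P2L remains stable if it stops at a prescribed iteration (Paccagnan et al., 2025). CoP2L follows Bazinet et al. (2025) and selects the iteration afterwards. A union bound over stopping times, as in description-length arguments (Dwork et al., 2015; Blum and Hardt, 2015), costs a logarithm per task. Our upper bound removes this logarithm and scales the cost by the fraction of data in the buffer. A related benefit of subsampling appears in Blanc (2023).

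**Continual learning lower bounds.** Chen et al. (2022) bound the memory needed to learn a sequence of tasks. We ask instead how far CoP2L can overfit, and a larger buffer then makes matters worse.

## 2 BACKGROUND

**Continual learning.** Task $t'\in\{1,\dots,T\}$ provides an i.i.d. sample $S_{t'}$ from a distribution $\mathcal D_{t'}$. We treat the distributions as fixed and the samples as independent. The loss $\ell(\theta,z)$ lies in $[0,1]$. Throughout, we fix one task $t$ and write
$$n=|S_t|,\qquad R=\mathbb E_{z\sim\mathcal D_t}\,\ell(\theta_T,z),$$
where $\theta_T$ is the final model. All maps are assumed measurable.

**Continual Pick-to-Learn.** The parameters are a threshold $\gamma$, a weight $\omega$, a buffer size $m\ge1$ and an arbitrary map `update`. On task $t'$, CoP2L starts from the previous model and an empty list $C$.

1. *Pick.* Give weight $1$ to the points of $S_{t'}$ and weight $\omega$ to those of the buffer. While some unpicked point has weighted loss at least $\gamma$, add the worst one to $C$ and set $\theta\leftarrow\texttt{update}(\theta,C)$.
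2. *Restore.* Go back to the iterate that minimizes $\Psi=\mathrm{kl}^{-1}\big(\widehat{\mathcal L}_{S_{t'}\setminus C}(\theta),\varepsilon\big)$. Here $\widehat{\mathcal L}$ is the empirical loss, and $\varepsilon>0$ is determined by $|S_{t'}|$ and $|C\cap S_{t'}|$. The picks that produced this iterate are *kept*, and the others are *discarded*.
3. *Resample.* Store $\lfloor m/t'\rfloor$ uniformly chosen points of $S_{t'}$ that were not kept. Thin the stored points of each earlier task uniformly to the same number. If fewer are available, store them all.

As usual, $\mathrm{kl}$ is the binary relative entropy and $\mathrm{kl}^{-1}(q,\varepsilon)=\sup\{p:\mathrm{kl}(q,p)\le\varepsilon\}$. We break ties in step 1 by position in the data, and in step 2 in favor of the earliest iterate. An *instance* is a choice of distributions, loss, initial model and update map.

**Sample compression theory.** Let $\mathbf i,\mathbf j$ be the two compression sets that Comeau et al. (2025) associate with task $t$. Together they contain its kept points. Let $\mu_{t'}$ be the iteration restored on task $t'$, and let $\zeta(x)=\frac{6}{\pi^2}(x+1)^{-2}$. Their certificate is $\mathrm{kl}^{-1}\big(q,\epsilon/(n-|\mathbf i|-|\mathbf j|)\big)$, where $q$ is the empirical loss outside both sets and
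$$\epsilon=\ln\left[\frac T\delta\binom n{|\mathbf i|}\binom{n-|\mathbf i|}{|\mathbf j|}\frac{(T-1)^{|\mathbf j|}}{\zeta(|\mathbf i|)\zeta(|\mathbf j|)}\prod_{t'=1}^T\frac1{\zeta(\mu_{t'})}\right].\tag{1}$$
For stable schemes, much less is needed.

**Theorem 2.1** (Campi and Garatti, 2023, Theorem 17 and Proposition 8). *Consider a permutation-invariant compression scheme whose compression set does not change when points outside it are deleted. Among $n$ i.i.d. points, let $\bar k$ be the number that are compressed or misclassified. With probability at least $1-\delta$, the zero-one risk is at most*
$$\frac1n\Big[\bar k+2\sqrt{\bar k+1}\Big(\sqrt{\ln(\bar k+1)}+4+\sqrt{\ln(1/\delta)}\Big)+\ln(1/\delta)\Big].$$

## 3 THE PRICE OF DISCARDED PICKS

**Measuring the gap.** Let $k$ be the number of distinct points of $S_t$ that are kept on at least one task. Following Theorem 2.1, we count them as errors and define
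$$\widehat R=\frac1n\Big(k+\sum_{z\in S_t\text{ never kept}}\ell(\theta_T,z)\Big),\qquad \Delta=n\Big(\sqrt R-\sqrt{\widehat R}\Big)_+^2 .$$
The gap $\Delta$ is on the scale of a complexity term such as (1). Indeed, $\Delta\le n\,\mathrm{kl}(\widehat R,R)$ always holds, and $n\,\mathrm{kl}(\widehat R,R)\le8\Delta$ when $\widehat R\le R\le1/2$.

**Replay volume.** We call the training on task $t+s$ *round $s$*. For $1\le s\le T-t$, the buffer quota of task $t$ in round $s$ is
$$b_s=\min\{n,\lfloor m/(t+s-1)\rfloor\}.$$
Set
$$H=\max\{s:b_s\ge s\},\qquad \Phi=\frac1n\sum_{s=1}^Hb_s,\qquad \Lambda=1+\log_2\frac{b_1}{b_H}.$$
If there is no such $s$, set $H=\Phi=0$ and $\Lambda=1$. The *replay volume* $\Phi$ counts the copies of $S_t$ shown to the learner. The count stops at round $H$, after which at most $H$ points remain. We have $\Phi\le H\le T-t$ and $\Lambda\le\log_2(4T/t)$.

**Lower bounds.** The next theorem bounds the true risk from below. It therefore constrains every valid certificate for CoP2L, whatever its form.

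**Theorem 3.1.** *Let $\gamma\in(0,1)$ and $\omega\ge1$, and let every task have at least two examples.*

*(a) Suppose that every task has $n$ examples, $m\ge nT$ and $3\le T-t\le n$. Put $h=T-t-2$. There is an instance in which $k=0$ and $\widehat R=0$ always hold and, except with probability $n^{3/2}e^{-(n-1)/\sqrt n}$,*
$$R\ge X-\frac{h}{\lfloor n^{3/2}\rfloor},\qquad\text{where }X\sim\mathrm{Beta}(h,n+1-h).$$

*(b) Suppose that $\Phi\ge10^4$, and let $\alpha\in[H/b_H,1]$. There is an instance in which $R\le\alpha$ always holds and, with probability at least $3/4$,*
$$R-\widehat R\ge\frac1{20}\sqrt{\frac{\alpha\Phi}{n}}\qquad\text{and}\qquad\Delta\ge\frac{\Phi}{1600}.$$

In (a), $X$ has mean $h/(n+1)$ and relative standard deviation at most $1/\sqrt h$. Hence $R\ge(1-o(1))(T-t)/n$ with probability tending to one as $T-t$ grows. For $T-t=n$, the risk tends to one.

Appendix B contains the proof. The model probes intervals of the input space by raising its loss on them. It saves a good checkpoint when an interval holds unusually few buffered points. Otherwise, step 2 erases the probe. The final model errs exactly on the sparse intervals it has found.

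**Upper bounds.** Write $L=\ln((n+m)/\delta)$.

**Theorem 3.2.** *There is an absolute constant $c$ such that, for every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le c\,\big(\min\{\Lambda\Phi,\,H\}+L\big).$$
*Equivalently, $\sqrt R\le\sqrt{\widehat R}+\sqrt{c\,(\min\{\Lambda\Phi,H\}+L)/n}$. Replacing $\delta$ by $\delta/T$ covers all tasks at once.*

The proof, in Appendices C and D, rests on a property of step 2. In later rounds, $\Psi$ is not evaluated on $S_t$, and a minimizer of a sequence also minimizes every prefix that contains it. So *any upper bound* on the stopping time suffices to reconstruct the model. Coarse upper bounds are cheap to describe but expose extra data, while fine ones do the opposite. Chaining over all resolutions leaves a constant cost per round.

The constant in Theorem 3.1(a) can also be matched.

**Proposition 3.3.** *There is an absolute constant $c'$ such that, for every instance with $m\ge nT$, with probability at least $1-\delta$,*
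$$\widehat R=0\quad\Longrightarrow\quad nR\le T-t+c'\big(\sqrt{(T-t)L}+L\big).$$

## 4 STUDY OF THE BOUNDS

**Large buffers.** If $m\ge nT$ and $T-t\le n$, then $\Phi=H=T-t$. Up to the additive term $L$, the worst-case gap has order $T-t$. A certificate that ignores $m$, as (1) does, must therefore grow linearly with the number of later tasks. Once kept points count as errors, all of (1) can be replaced by $O(T-t+L)$ on the scale of $\Delta$.

**Typical tasks.** Let $T/4\le t\le3T/4$ and $T\le\min\{n,\sqrt m\}$. Then $H=T-t$ and $\Lambda\le4$, and every $b_s$ has order $\min\{n,m/T\}$. Up to the additive term $L$, the worst-case gap has order
$$\min\{T,\ m/n\}.$$
It grows with $T$ until the buffer is full, and then it stops growing.

**Small buffers.** Since $b_s\le m/s$ and $H\le n$, we always have $\Phi\le\frac mn\ln(en)$ and $\Lambda\le\log_2(2n)$. If $m\le n$, a given task thus satisfies $\Delta=O(\ln^2(2n)+\ln(1/\delta))$, whatever the value of $T$. In contrast, (1) is at least $T\ln(\pi^2/6)$. The CIFAR experiments of Comeau et al. (2025) lie in this regime, with $m=2000$, $n\ge2500$ and $\Phi<3$.

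## 5 CONCLUSION

Restoring the best checkpoint lets CoP2L overfit an old task without enlarging its compression set. The worst-case cost is governed by the replay volume. For the earliest tasks, our bounds leave a gap of a factor $\Lambda$, which we have not closed. The lower bounds use purpose-built update maps, so gradient descent on a particular architecture may behave better. Obtaining a practical constant in Theorem 3.2 also remains open.

## References

- M. Bazinet, V. Zantedeschi, P. Germain (2025). Sample compression unleashed: New generalization bounds for real valued losses. *AISTATS*.
- G. Blanc (2023). Subsampling suffices for adaptive data analysis. *STOC*.
- A. Blum, M. Hardt (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
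- M. C. Campi, S. Garatti (2023). Compression, generalization and learning. *JMLR* 24.
- X. Chen, C. Papadimitriou, B. Peng (2022). Memory bounds for continual learning. *FOCS*.
- J. Comeau, M. Bazinet, P. Germain, C. Subakan (2025). Sample compression for self-certified continual learning. arXiv:2503.10503.
- R. M. Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- D. A. S. Fraser (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22.
- S. Garatti, M. C. Campi (2026). Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442.
- S. Hanneke, A. Kontorovich (2019). A sharp lower bound for agnostic learning with sample compression schemes. *ALT*.
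- S. Hanneke, A. Kontorovich (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- N. Littlestone, M. Warmuth (1986). Relating data compression and learnability. Technical report.
- D. Paccagnan, M. C. Campi, S. Garatti (2023). The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. *NeurIPS*.
- D. Paccagnan, D. Marks, M. C. Campi, S. Garatti (2025). Pick-to-Learn for systems and control. arXiv:2512.04781.
- D. Paccagnan, M. Tirlea (2026). Preferent compression bounds are tight. arXiv:2609.36030.
- R. J. Serfling (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2.

## A Table of Symbols

| Symbol | Definition |
|---|---|
| $n$, $m$ | Sample size of task $t$, and total buffer size |
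| $k$ | Number of distinct kept points of $S_t$ |
| $R$, $\widehat R$ | Final risk, and empirical loss with kept points counted as errors |
| $\Delta$ | $n(\sqrt R-\sqrt{\widehat R})_+^2$ |
| $b_s$ | Buffer quota of task $t$ in round $s$ |
| $H$ | Last round with $b_s\ge s$ |
| $\Phi$, $\Lambda$ | Replay volume, and $1+\log_2(b_1/b_H)$ |
| $L$ | $\ln((n+m)/\delta)$ |

## B Proof of Theorem 3.1

### B.1 The Instance

All labels are $0$ and the loss is the absolute error. Thus the loss at $x$ is the prediction $f_\theta(x)\in[0,1]$. Task $t$ is uniform on $[0,1]$. Every other task $t'$ is a point mass at its own *atom* $e_{t'}\notin[0,1]$.

Besides its predictions, the model stores a set $U\subseteq[0,1]$, initially empty, and its position in the schedule below. The initial model predicts $1$ at the atoms of the tasks after $t$, and $0$ elsewhere. So nothing is picked on tasks $1,\dots,t$.

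We use two properties of $\Psi$. It equals $1$ when the current task has loss $1$. When exactly one current point has been picked and the current loss is $\eta<1$, it is below $1$ and strictly increasing in $\eta$.

**Round 1.** One copy of $e_{t+1}$ is picked, and `update` sets the prediction there to $0$. The loop ends and this iterate is restored. We call $e_{t+1}$ the *clock*. The buffer holds at least one copy of it in rounds $2,\dots,H$.

**Rounds $2,\dots,H-1$.** A model *tests the interval $I$ with score $\eta$* if it predicts

- $(1+\gamma)/(2\omega)$ on $I$,
- $\gamma/\omega$ at the clock,
- $\eta$ at the current atom,
- $1$ at the atoms of later tasks, and $0$ elsewhere.

Scores never exceed $\gamma/(2\omega)$. Hence every buffered point has weighted loss below $1$, and each round begins by picking its own atom. In response, `update` starts testing the round's first interval with score $\gamma/(2\omega)$.

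The loop then picks all buffered points of $I$, whose weighted loss is $(1+\gamma)/2>\gamma$. These picks leave the model unchanged. Next it picks a copy of the clock, whose weighted loss is $\gamma$, provided that an unpicked copy remains. At that moment, `update` counts the points of $C$ in $I$ and declares that $I$ *passes* or *fails*, by a rule given below.

If $I$ passes, `update` adds it to $U$, halves the score, and starts testing the round's next interval. If $I$ fails, the score stays the same. After a failure, or when no interval is left, `update` sets the predictions on $[0,1]$ and at the clock to $0$, which ends the loop.

The restored iterate is the one produced by the last pass, or iterate $1$ if there was no pass. The kept points of $S_t$ therefore lie in $U$.

**Round $H$.** After the first pick, `update` sets the prediction to $\mathbf 1_U$ on $[0,1]$ and to $0$ at all atoms. It never changes the model again. This model is restored, and all later picks lie in $U$. Writing $|U|$ for Lebesgue measure, we obtain
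$$R=|U|,\qquad n\widehat R=\#(S_t\cap U).\tag{2}$$

### B.2 Proof of Part (a)

Here $H=T-t$, so there are $h$ testing rounds. In each of them, the buffer holds all of $S_t$ and $n-1$ copies of the clock.

Divide $[0,1]$ into $M=\lfloor n^{3/2}\rfloor$ equal cells, to be tested from left to right. A cell passes if it contains no point of $S_t$. Round 2 starts at the first cell. Each later testing round starts just after the cell that the restored model was testing. By (2), $\widehat R=0$, and hence $k=0$.

The probability that some $n-1$ consecutive cells are empty is at most
$$M\Big(1-\frac{n-1}{M}\Big)^n\le n^{3/2}e^{-(n-1)/\sqrt n}.$$
Outside this event, the clock never runs out. Each round then continues until it meets an occupied cell or exhausts the cells. So $U$ contains every empty cell before the $h$-th occupied one, or every empty cell if fewer than $h$ are occupied.

Let $X$ be the $h$-th smallest point of $S_t$, which has law $\mathrm{Beta}(h,n+1-h)$. The interval $[0,X]$ meets at most $h$ occupied cells. Hence $R\ge X-h/M$. ∎

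### B.3 Proof of Part (b)

Put $B=n\Phi$. For $s=2,\dots,H-1$, choose disjoint intervals $I_s$ of lengths
$$p_s=\frac\alpha2\Big(\frac{b_s}B+\frac1H\Big).$$
Their total length is at most $\alpha$, so $R\le\alpha$. Number the points of $S_t$ so that the buffer holds $x_1,\dots,x_{b_s}$ in round $s$. These points are i.i.d. uniform.

Round $s$ tests only $I_s$. Let $N_s$ be the number of buffered points in $I_s$, and let $\lambda_s=b_sp_s$ be its mean. The interval passes if $N_s<\lambda_s$. By (2), $n(R-\widehat R)=G_1+G_2$, where
$$G_1=\sum_s(\lambda_s-N_s)_+,\qquad G_2=\sum_{i=1}^n\big(|U_i|-\mathbf 1\{x_i\in U_i\}\big),$$
and $U_i$ is the union of the passed intervals $I_s$ with $b_s<i$.

**Fluctuations.** The set $U_i$ depends only on $x_1,\dots,x_{i-1}$. So $G_2$ is a sum of martingale differences, with mean $0$ and variance at most $n\alpha$.

Removing $x_i$ from the counts changes $G_1$ by at most $\mathbf 1\{x_i\in\bigcup_sI_s\}$. The Efron–Stein inequality gives $\operatorname{Var}G_1\le n\alpha$. Thus $G_1+G_2$ has standard deviation at most $2\sqrt{n\alpha}$.

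**Mean.** We have $p_s\le1/2$ and $\lambda_s\ge\alpha b_H/(2H)\ge1/2$. The variance $\sigma_s^2$ of the binomial variable $N_s$ therefore satisfies
$$\sigma_s^2\ge\frac{\lambda_s}2\ge\max\Big\{\frac14,\ \frac{\alpha b_s^2}{4B}\Big\}.$$
Its fourth central moment is at most $3\sigma_s^4+\sigma_s^2\le7\sigma_s^4$. Hölder's inequality, in the form $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, gives
$$\mathbb E(\lambda_s-N_s)_+=\tfrac12\,\mathbb E|N_s-\lambda_s|\ge\frac{\sigma_s}{2\sqrt7}\ge\frac{b_s}{4\sqrt7}\sqrt{\frac\alpha B}.$$
Since $\sum_{s=2}^{H-1}b_s\ge B-2n\ge0.99B$, we get $\mathbb EG_1\ge\sqrt{n\alpha\Phi}/11$.

By Chebyshev's inequality and $\Phi\ge10^4$, with probability at least $3/4$,
$$n(R-\widehat R)\ge\sqrt{n\alpha}\Big(\frac{\sqrt\Phi}{11}-4\Big)\ge\frac{\sqrt{n\alpha\Phi}}{20}.$$
On this event $\widehat R\le R\le\alpha$, so $\sqrt\Delta\ge n(R-\widehat R)/(2\sqrt{n\alpha})\ge\sqrt\Phi/40$. ∎

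## C A Sample Compression Bound with Rollbacks

A *rollback procedure* with $h\ge0$ rounds acts deterministically on distinct points $z_1,\dots,z_N$. In each round, a fixed prefix of the points is *visible*, and these prefixes do not grow from one round to the next.

The procedure moves through states, starting from a fixed one. A state specifies a score, a subset of the sample space whose members are *eligible*, and a strict total order on that subset. A step picks the highest visible eligible point not yet picked in this round, if there is one. The next state depends only on the current state and on the value of the picked point, or on the absence of a pick.

After boundedly many steps, the round reaches a terminal state. The earliest state of smallest score in the round is then *restored*, and the picks that led to it are *kept*. The restored state determines the first state of the next round.

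The last restored state, or the initial state if $h=0$, determines a function $g$ with values in $[0,1]$. Let $Q$ be the number of points kept at least once, plus the sum of $g$ over the other points.

**Theorem C.1.** *Let $z_1,\dots,z_N$ be i.i.d. from an atomless law, and let $\bar g$ be the mean of $g$ under this law. For every integer $d\ge h+1$, with probability at least $1-8Ne^{-d}$,*
$$\sqrt{N\bar g}\le\sqrt Q+316\sqrt d,\qquad\text{and hence}\qquad N\bar g-Q\le632\sqrt{dN\bar g}.$$

We first record a maximal inequality based on the martingale of Serfling (1974). A list of signs is *balanced* if its sum is zero.

**Lemma C.2.** *Fix a window of $l\ge1$ consecutive positions in a uniformly random balanced list. Let $Z$ be the largest absolute sum of an initial part of the window, and let $V=Z^2/(16l)$. Then $\mathbb Ee^V\le4$.*

*Proof.* Let the list have length $2p$ and partial sums $\Sigma_i$. By exchangeability, we may assume that the window starts the list.

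Suppose first that $l\le p$. The sequence $\frac{2p}{2p-i}\Sigma_i$, for $i\le l$, is a martingale, and the factor lies in $[1,2]$. Sampling without replacement is dominated in convex order by sampling with replacement (Hoeffding, 1963, Theorem 4), so $\mathbb Ee^{\beta\Sigma_l}\le e^{\beta^2l/2}$ for all real $\beta$. Doob's inequality gives $\Pr(Z\ge x)\le2e^{-x^2/(8l)}$.

If $l>p$, apply this bound to both halves of the list, reading the second half backwards. In either case, $\Pr(Z\ge x)\le4e^{-x^2/(8l)}$. Thus $\Pr(e^V\ge y)\le4/y^2$, and $\mathbb Ee^V\le2+\int_2^\infty4y^{-2}\,dy=4$. ∎

*Proof of Theorem C.1.* We combine a ghost sample with chaining (Dudley, 1967).

**Step 1: ghost sample.** Draw an independent sample $z'_1,\dots,z'_N$. Give each real or ghost point an independent uniform mark in $[0,1]$. Call a point $z$ *faulty* if its mark is below $g(z)$. Let $F$ count the real points that are kept or faulty, and let $F'$ count the faulty ghosts.

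Given $z_1,\dots,z_N$, the variables $F$ and $F'$ are independent. Their means are $Q$ and $N\bar g$, and their variances are at most their means. By Cantelli's inequality, with conditional probability at least $1/4$, both
$$\sqrt F\le\sqrt Q+1\qquad\text{and}\qquad\sqrt{F'}\ge\sqrt{N\bar g}-1.$$
It therefore suffices to prove
$$\Pr\big(\sqrt{F'}>\sqrt F+314\sqrt d\big)\le2Ne^{-d}.\tag{3}$$

Group the indices by the number of rounds in which they are visible. This gives at most $h+1\le d$ *strata*. Pool the real and ghost points of each stratum, and condition on these unordered sets of marked points. Give ghosts the sign $+1$ and real points the sign $-1$. The signs are uniformly balanced within each stratum and independent across strata. They determine the run. For a set $Y$ of pooled points, let $W(Y)$ be the sum of its signs.

**Step 2: reading the signs.** To simulate a step, go through the visible eligible pooled points from the top, skipping those already picked in this round. *Read* their signs until a real point appears or the points run out.

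Let $K$ consist of all faulty points and all points that are read on the way to the restored state of some round. Then $K$ contains exactly $F$ real points and some number $\Gamma\ge F'$ of ghosts. If $\Gamma>F$, then
$$\sqrt\Gamma-\sqrt F\le\frac{\Gamma-F}{\sqrt{\Gamma+F}}=\frac{W(K)}{\sqrt{|K|}}.$$
So (3) follows if, except with probability $2Ne^{-d}$,
$$W(K)\le314\sqrt{d|K|}.\tag{4}$$

**Step 3: budgets.** Call a read *new* if the point has been read neither earlier in this round, nor on the way to the restored state of an earlier round. Let $a_s$ be the number of new reads needed to reach the restored state of round $s$. The vector $a=(a_1,\dots,a_h)$ satisfies $\|a\|_1\le|K|$.

For a vector $v$ of $h$ nonnegative integers, define *reader $v$* as follows. It simulates the procedure, but abandons round $s$ if it is about to make new read number $v_s+1$. It then restores the earliest state of smallest score among those reached in the round. At the end, it reads all points that are faulty for its final function. Let $K(v)$ be the set of all points it reads.

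Suppose that $v\ge a$ coordinatewise. By induction on the rounds, reader $v$ follows a prefix of each true round that includes the true restored state. It therefore restores that same state. Thus $K(v)$ is the union of $K$ and the first $v_s$ new reads of each true round $s$. Consequently $K(a)=K$, and for $a\le v\le v'$,
$$K(v)\subseteq K(v'),\qquad|K(v')\setminus K(v)|\le\|v'-v\|_1.\tag{5}$$

**Step 4: reading order.** Let $[v]_j$ be $v$ with each coordinate rounded up to a multiple of $2^j$. Fix $j$ and a deterministic vector $v$. Run reader $v$, then reader $[v]_{j+1}$, and then read all remaining points in a fixed order. For each stratum, list its signs in order of first reading. Call these the *$(j,v)$-lists*.

The reading can be replayed from the lists, so the lists determine the signs. The map from balanced sign assignments to tuples of balanced lists is therefore injective. Both finite sets have the same size, so the map is bijective. Hence the $(j,v)$-lists are independent and uniformly balanced. This is a discrete analogue of an argument of Fraser (1951).

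**Step 5: the chain.** If $|K|\le d$, then (4) is immediate. Otherwise, choose $J$ with $d2^{J-1}<|K|\le d2^J$. Since $|K|\le2N$, we have $1\le J\le N$. Put
$$K_j=K([a]_j),\qquad Y_J=K_J,\qquad Y_j=K_{j+1}\setminus K_j\quad(0\le j<J).$$
By (5), $W(K)=W(Y_J)-\sum_{j<J}W(Y_j)$.

Fix $j\le J$, and write $i=J-j$, $w=2^j$ and $v=[a]_j$. Then $[v]_{j+1}=[a]_{j+1}$. Both $\|v\|_1$ and $|K_j|$ are at most $|K|+dw\le2d2^J$. The set $Y_j$ occupies one segment of each $(j,v)$-list.

- If $j<J$, these segments have total length at most $dw$ by (5). They are preceded by $|K_j|$ entries in total.
- If $j=J$, they are initial segments of total length at most $2dw$.

Enlarge each segment to a window whose ends are multiples of $w$, cut off at the end of the list if necessary. In both cases the windows have total length at most $3dw$.

Divide the coordinates of $v$, the window offsets and the uncut window lengths by $w$. This gives an *address* of at most $3d$ nonnegative integers, with sum at most $d(2^{i+2}+3)$. Given $J$ and $j$, the number of such addresses is at most
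$$\binom{d(2^{i+2}+6)}{3d}\le\Big(\frac{e\,(2^{i+2}+6)}3\Big)^{3d}\le e^{3d(i+3)}.$$

**Step 6: union bound.** Fix $J$, $j$ and an address. For each stratum $u$, let $l_u$ be the length of its window, and let $V_u$ be as in Lemma C.2, with $V_u=0$ for an empty window. Step 4 and Markov's inequality give
$$\Pr\Big(\sum_uV_u>4d(i+3)\Big)\le4^de^{-4d(i+3)}.$$
Summing over addresses gives at most $e^{-d(i+1)}$. Summing further over $i\ge0$ and $J\le N$ gives at most $2Ne^{-d}$.

Outside this event, the bound holds for the addresses that actually occur. A segment sum is a difference of two initial sums of its window. By Cauchy–Schwarz,
$$|W(Y_j)|\le\sum_u2\sqrt{16\,l_uV_u}\le8\sqrt{3dw\cdot4d(i+3)}=16\sqrt3\,d\,2^{J/2}\sqrt{(i+3)2^{-i}}.$$
Again by Cauchy–Schwarz,
$$\sum_{i\ge0}\sqrt{(i+3)2^{-i}}\le\Big(\sum_{i\ge0}2^{-i/2}\Big)^{1/2}\Big(\sum_{i\ge0}(i+3)2^{-i/2}\Big)^{1/2}<8.$$
Since $d2^J<2|K|$, we conclude that $W(K)\le128\sqrt6\,\sqrt{d|K|}$. This proves (4). ∎

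## D Proofs of Theorem 3.2 and Proposition 3.3

### D.1 Common Preparation

Tag the $i$-th example of $S_t$ with the $i$-th smallest of $n$ independent uniform variables. Then renumber the examples by an independent uniform permutation. The tagged examples are i.i.d. from an atomless law $\mathcal D$, and ties are now broken by the tags. Without changing the law of the algorithm, we may let the buffer hold, in round $s$, the first $b_s$ examples that were not kept on task $t$.

Condition on the other datasets and on all other randomness. We use a separate seed for each task and iteration, so that discarded iterations do not affect later seeds.

For $\mu\in\{0,\dots,n+m\}$, let *variant $\mu$* stop task $t$ after $\mu$ iterations, or earlier if the loop ends, and skip the restoring step of that task. The actual run coincides with one of these variants. It suffices to treat each variant and take a union bound.

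Now consider a group of task-$t$ points, with all other data held fixed. The later tasks act on this group as a rollback procedure. The state contains the model, the picks so far and the contents of the buffer outside the group. A point is eligible if its weighted loss is at least $\gamma$ and it beats every unpicked candidate outside the group. If no point of the group can be picked, the step picks the best outside candidate or moves to a terminal state of score $+\infty$. Other states have score $\Psi$. This is a function of the state, because it is evaluated on the current task only.

### D.2 Proof of Theorem 3.2

Fix a variant. Put
$$\kappa=\min\{\Lambda\Phi,H\},\qquad L'=\Big\lceil\ln\frac{8n(n+m+1)(\Lambda+2)}\delta\Big\rceil=O(L).$$
We apply Theorem C.1 at most $\Lambda+2$ times, always with $d=h+L'$. The total failure probability over all variants is at most $\delta$.

**Task $t$ itself.** Let $k_0$ be the number of points of $S_t$ picked on task $t$. Let $A$ be the set of tagged points that, at every step of this task, are ineligible or rank below the point of $S_t$ picked at that step. Put $\rho=1-\mathcal D(A)$.

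This task is a one-round procedure with decreasing scores. Take $g=\mathbf 1_{A^c}$. All unpicked points lie in $A$, so Theorem C.1 gives
$$n\rho-k_0\le632\sqrt{(1+L')\,n\rho}.\tag{6}$$

A given set of examples is the set of picks exactly when two conditions hold. First, the run on these examples alone picks all of them. Second, all other examples lie in the set $A$ of that run. Hence, given the indices and values of the picks, the other $n'=n-k_0$ examples are i.i.d. from $\mathcal D(\cdot\mid A)$.

Let $R'$ be the final risk under this conditional law. If $\mathcal D(A)=0$, then $n'=0$ almost surely, and we set $R'=0$. Let $Q'=n\widehat R-k_0$ be the contribution of these $n'$ examples.

**Later tasks.** Rank the $n'$ examples by their order in the buffer, and set aside the first $H$. The others are invisible after round $H$, because $b_{H+1}\le H$ whenever round $H+1$ exists.

The ranks above $b_1$ form one block $P_*$, which is never visible. If $H=0$, this block contains all the ranks. If $H\ge1$, let $j_0=\lfloor\log_2(b_1/b_H)\rfloor$. For $j<j_0$, let $P_j$ consist of the remaining ranks in $(2^{-j-1}b_1,\,2^{-j}b_1]$. Let $P_{j_0}$ consist of the remaining ranks up to $2^{-j_0}b_1$.

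For each $j\le j_0$, we have $|P_j|\le2^{-j}b_1$, and $P_j$ is invisible after round
$$h_j=\#\{s\le H:\ b_s>2^{-j-1}b_1\}.$$
For the last block this holds because $h_{j_0}=H$. Moreover,
$$\sum_j|P_j|h_j\le\sum_{s\le H}\ \sum_{j:\,2^{-j}b_1<2b_s}2^{-j}b_1\le4n\Phi,\qquad\sum_j\sqrt{|P_j|}\le4\sqrt n.$$
There are at most $\Lambda$ blocks $P_j$, and each has $h_j\le H$. Therefore
$$\sum_j\sqrt{|P_j|h_j}\le\min\big\{2\sqrt{n\Lambda\Phi},\ 4\sqrt{nH}\big\}\le4\sqrt{n\kappa}.$$

Apply Theorem C.1 to each block, conditionally on all points outside it. Use $h_j$ rounds for $P_j$ and no rounds for $P_*$. The subsequent rounds do not see the block, so they are part of the map that produces $g=\ell(\theta_T,\cdot)$. In every application, $\bar g=R'$. Summing over the blocks gives
$$n'R'-Q'\le HR'+632\sqrt{R'}\,\big(4\sqrt{n\kappa}+5\sqrt{nL'}\big).\tag{7}$$
The first term accounts for the points set aside. It is at most $\sqrt{n\kappa R'}$, since $H^2\le Hb_H\le n\Phi\le n\kappa$.

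**Combining the estimates.** Put $\widetilde R=\rho+(1-\rho)R'$. This is at least as large as each of $R$, $\rho$ and $R'$. We have the identity
$$n(\widetilde R-\widehat R)=(n\rho-k_0)(1-R')+(n'R'-Q').$$
By (6) and (7), the right side is at most $c_1\sqrt{n\widetilde R(\kappa+L')}$ for an absolute constant $c_1$. If $\widetilde R\le\widehat R$, then $\Delta=0$. Otherwise,
$$\sqrt\Delta\le\sqrt{n\widetilde R}-\sqrt{n\widehat R}\le\frac{n(\widetilde R-\widehat R)}{\sqrt{n\widetilde R}}\le c_1\sqrt{\kappa+L'}.\qquad∎$$

### D.3 Proof of Proposition 3.3

Fix a variant and modify it as follows. Make all of $S_t$ visible in every later round. End each such round at its first pick from $S_t$, if there is one, and restore the best iterate before that pick.

Take as compression set all points of $S_t$ that the modified algorithm picks, including those that end a round. Deleting any other point changes no step. So this scheme on tagged points is permutation-invariant and stable. Apply Theorem 2.1 with the loss $\mathbf 1\{\ell>0\}$ and confidence parameter $\delta/(n+m+1)$, and take a union bound over the variants.

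Suppose that $\widehat R=0$. Then no point of $S_t$ is ever kept, and since $m\ge nT$, the true buffer holds all of $S_t$. In every later round, the restored iterate precedes the first pick from $S_t$. For the appropriate $\mu$, the modified algorithm therefore outputs $\theta_T$. It has no training error and at most $\min\{T-t,n\}$ picks. Since $\ell\le\mathbf 1\{\ell>0\}$, Theorem 2.1 gives the stated bound on $R$. ∎
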